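# Inconsistency of cross-validation for polynomial regression with a normal covariate and a nonsmooth regression function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A polynomial is fitted by least squares to $n$ observations, and its degree is chosen by cross-validation. We suppose that the covariate is normal and that the response has a finite fourth moment and a bounded conditional density. The regression function satisfies a nonsmoothness condition, met for example by any piecewise polynomial with finitely many pieces which is not a polynomial. If the candidate degrees extend to $a\log n$ with $a>\frac12$, then the prediction error of the selected polynomial tends to infinity in probability. This holds for ordinary cross-validation and for $v$-fold cross-validation with every $v$, with or without Burman's bias correction. The constant $\frac12$ cannot be lowered. Uncorrected repeated learning-testing, with a fixed number of learning sets of size $n\exp\{-(\log n)^\gamma\}$, fails in the same way if $0<\gamma<\frac13$. If $\frac13<\gamma<1$ it is consistent, and it is asymptotically optimal when the approximation error is regularly varying. Adding the bias correction makes it diverge again.

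*Some key words*: Bias correction; Hermite polynomial; Model selection; Ordinary cross-validation; Repeated learning-testing method; $v$-fold cross-validation.

## 1. INTRODUCTION

Choosing the degree of a polynomial is the standard illustration of cross-validation. It is the first example of Burman (1989), who compared ordinary cross-validation, $v$-fold cross-validation and repeated learning-testing. He gave bias corrections for the last two, advised their routine use, and preferred the $v$-fold method. His expansions concern a single model of fixed dimension; see O'Connell & Speiser (2026) for a recent second-order comparison. The estimates are computed, however, in order to choose a model. We ask whether the chosen polynomial predicts well.

The available theory, surveyed by Arlot & Celisse (2010), does not answer this for a normal covariate. Li (1987) and Andrews (1991) measure the loss at the design points. Burman (1990) treats splines. Hansen (2014) treats integrated error, with a compactly supported covariate and a restricted list of models. The inequalities of Györfi et al. (2002, Ch. 7, 8) are for bounded estimates. One might expect such restrictions to be technical, on the ground that cross-validation will itself reject an unstable fit.

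We show that it does not. There is a range of degrees over which the prediction error explodes while the cross-validated error still improves, and the selected degree reaches this range with probability tending to one. This happens in the model that Burman used for his simulations. No choice of $v$ helps. Repeated learning-testing can succeed, but its learning sets must be small and the correction must be omitted.

There have been earlier warnings. Schuurmans (1997) and Chapelle, Vapnik & Bengio (2002) found by simulation that cross-validated polynomials are occasionally very bad. Results of Glasserman & Yu (2004), Cohen, Davenport & Leviatan (2013) and Hampton & Doostan (2015) point to $\log n$ as the order of the largest stable degree under normal sampling, but do not concern a degree chosen by cross-validation. Other known failures are of a different kind. They concern identification of a true linear model (Shao, 1993), Kullback–Leibler loss for kernel density estimates (Hall, 1987), large change-points (Pein & Shah, 2021), or the accuracy of the risk estimate (Nachum, Urbanke & Weinberger, 2026). Shao (1993) and Yang (2007) need large test sets to identify the better of two parametric fits, whereas here large test sets serve to keep the prediction error bounded. We know of no earlier proof that cross-validated polynomial regression is inconsistent for prediction.

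Section 2 sets out the methods and assumptions, and § 3 explains the mechanism. Section 4 treats Burman's model and § 5 draws conclusions. The theorems are stated in § 6 and proved in the Appendix.

## 2. POLYNOMIAL REGRESSION AND THE METHODS OF SELECTION

### 2·1. *General description*

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)$, and put $\mu(x)=E(Y\mid X=x)$ and $\sigma^2=E\{Y-\mu(X)\}^2$. Write $\|f\|^2=E\{f(X)^2\}$. For a set $U$ of observations, $\langle f,g\rangle_U$ is the average of $fg$ over $U$ and $\|f\|_U$ is the corresponding norm. The subscript $n$ refers to the whole sample.

Let $\mathcal P_k$ be the real polynomials of degree at most $k$, and let $\hat\mu_k$ minimize $\|Y-p\|_n$ over $p\in\mathcal P_k$. The prediction error, the residual mean square and the approximation error are
$$
s_n(k)=\sigma^2+\|\hat\mu_k-\mu\|^2,\qquad R(k)=\|Y-\hat\mu_k\|_n^2,\qquad B(k)=\min_{p\in\mathcal P_k}\|p-\mu\|^2 .
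$$
Polynomials are dense for the normal law, so $B(k)\to0$. A noninteger argument of $B$ is rounded down. A choice of degree $\hat k$ is called consistent if $s_n(\hat k)\to\sigma^2$ in probability.

Two conditions are assumed throughout.

*Condition* 1. The covariate $X$ is standard normal, $E(Y^4)<\infty$, and the law of $Y$ given $X=x$ has a density bounded by a constant not depending on $x$.

Define
$$
G(\xi)=\int\mu(x)e^{-x^2/4}e^{i\xi x}\,dx .
$$
By Condition 1 and the Cauchy–Schwarz inequality, $\int|x^j\mu(x)|e^{-x^2/4}dx<\infty$ for all $j$. Thus every derivative of $G$ is bounded.

*Condition* 2. For some integer $J\ge1$ and all large $\xi$, $\max_{0\le j\le J}|G^{(j)}(\xi)|\ge\xi^{-J}$.

*Example.* Let $\mu$ be infinitely differentiable except at $x_1,\ldots,x_q$, with $\mu$ and each derivative bounded by a polynomial. Suppose that $\mu$ or one of its derivatives has a jump. Let $l\ge0$ be the lowest order at which a jump occurs, and let $a_h$ be the jump at $x_h$ of the $l$th derivative of $\mu(x)e^{-x^2/4}$. Integration by parts gives
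$$
|G^{(j)}(\xi)|=\xi^{-l-1}\Big|\sum_h x_h^{\,j}a_he^{i\xi x_h}+o(1)\Big| .
$$
The $a_h$ are not all zero and the Vandermonde matrix $(x_h^{\,j})_{0\le j<q}$ is invertible, so Condition 2 holds. A single arbitrarily small jump, in a derivative of arbitrarily high order, is therefore enough.

### 2·2. *$v$-fold cross-validation*

All the methods use splits of the sample into a learning set $S_\alpha$ and a complementary test set $T_\alpha$, with weights $p_\alpha$ summing to one. The splits are drawn uniformly at random, independently of the data. Let $\hat\mu_{k\alpha}$ be the least-squares fit on $S_\alpha$. The uncorrected criterion and the corrected criterion of Burman (1989) are
$$
Q(k)=\sum p_\alpha\|Y-\hat\mu_{k\alpha}\|_{T_\alpha}^2,\qquad
Q^*(k)=Q(k)+R(k)-\sum p_\alpha\|Y-\hat\mu_{k\alpha}\|_n^2. \tag{2·1}
$$
The selected degree $\hat k$ is any minimizer of the criterion over $0\le k\le K_n$. The nonrandom bound $K_n$ is less than the size of each learning set, so that all the fits are unique. The polynomial of degree $\hat k$ is then fitted to the whole sample.

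For $v$-fold cross-validation the $T_\alpha$ form a partition into $v$ sets whose sizes differ by at most one, and $p_\alpha=|T_\alpha|/n$. The criteria are then written $\mathrm{CV}_{nv}$ and $\mathrm{CV}^*_{nv}$. Here $2\le v\le n$ may depend on $n$, and $\mathrm{CV}_{nn}$ is ordinary cross-validation. Repeated $v$-fold cross-validation averages either criterion over several random partitions; we allow up to $n$ of them.

### 2·3. *Repeated learning-testing method*

Here there are $v\le n$ independent splits, with $|S_\alpha|=n_0$ and $p_\alpha=1/v$. The criteria are written $\mathrm{LT}_{nv}$ and $\mathrm{LT}^*_{nv}$. We always suppose that the test fraction $1-n_0/n$ is bounded away from zero. It is convenient to put
$$
N=\log n,\qquad L=(2N)^{1/2},\qquad M=\log(n/n_0).
$$

## 3. STABILITY OF THE FITTED POLYNOMIALS

This section is explanatory, and the proofs do not depend on it.

For $p\in\mathcal P_k$, the function $p(x)e^{-x^2/4}$ lives essentially on $|x|\le2k^{1/2}$ (Mhaskar & Saff, 1985). The sample lives on $|x|\le L$. The two ranges agree when $k=\frac12N$.

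Let $k=\frac12N+\Delta$ with $\Delta>0$. A weighted polynomial which is bounded over the range of the sample can then grow by a factor of about
$$
\exp(\Delta t-\tfrac13Nt^3) \tag{3·1}
$$
at the point $L\cosh t$. The largest value of the exponent is of order $\Delta^{3/2}N^{-1/2}$. Thus the prediction error can explode once $\Delta$ exceeds $N^{1/3}$.

An extreme observation, when deleted, lies beyond the remaining ones by an amount corresponding only to $t\approx N^{-1/2}$. Cross-validation therefore does not notice (3·1) until $\Delta$ is about $N^{1/2}$. Between these two scales it sees the fall in the approximation error and little else.

A learning set of size $ne^{-M}$ becomes unstable earlier, at degree $\frac12(N-M)$. Its test set reaches out to $t\approx(M/N)^{1/2}$, and so detects the growth after about $(N/M)^{1/2}$ further degrees. The selected degree is safe for the whole sample if $(N/M)^{1/2}$ is small compared with $M$, that is if $M$ is large compared with $N^{1/3}$. The correction in (2·1) multiplies the warning from the test set by $n_0/n$, and this removes the protection.

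The main difficulty is that (3·1) describes the worst polynomial. We must show that the least-squares polynomial really grows at such a rate, simultaneously for all the relevant degrees. Near $k=\frac12N$ the growth is caused by the nonsmoothness of $\mu$; the noise is much too small to produce it.

## 4. AN EXAMPLE

Burman (1989, § 4) fitted straight lines to data from the model
$$
Y=X|X|+\varepsilon,
$$
where $X$ is standard normal and $\varepsilon$ is an independent normal error. We let the data choose the degree, as in his Example 1. Both our conditions hold.

Let $h_j$ be the orthonormal Hermite polynomials. The third derivative of $x|x|$ is a point mass of size 4 at zero, so for $j\ge3$
$$
E\{\mu(X)h_j(X)\}=4(2\pi)^{-1/2}h_{j-3}(0)\{j(j-1)(j-2)\}^{-1/2}.
$$
Since $h_{2l}(0)^2\sim(\pi l)^{-1/2}$ and $h_{2l+1}(0)=0$, we have $B(k)\sim bk^{-5/2}$ for some $b>0$. Table 1 now follows from § 6.

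Table 1. *Behaviour in probability of $s_n(\hat k)-\sigma^2$ when $K_n=[a\log n]$. For learning-testing, $v$ is fixed and $n_0=[n\exp\{-(\log n)^\gamma\}]$*

| Method | Range | $s_n(\hat k)-\sigma^2$ |
|---|---|---|
| Best of all degrees | | $\sim b(\frac12\log n)^{-5/2}$ |
| $\mathrm{CV}_{nn}$, $\mathrm{CV}_{nv}$, $\mathrm{CV}^*_{nv}$ | $0<a<\frac12$ | $\sim b(a\log n)^{-5/2}$ |
| $\mathrm{CV}_{nn}$, $\mathrm{CV}_{nv}$, $\mathrm{CV}^*_{nv}$ | $a>\frac12$ | $\to\infty$ |
| $\mathrm{LT}_{nv}$ | $a>\frac12$, $0<\gamma<\frac13$ | $\to\infty$ |
| $\mathrm{LT}_{nv}$ | $a>\frac12$, $\frac13<\gamma<1$ | $\sim b(\frac12\log n)^{-5/2}$ |
| $\mathrm{LT}^*_{nv}$ | $a>\frac12$, $0<\gamma<1$ | $\to\infty$ |

The last four rows are unchanged if every degree that can be fitted is a candidate.

## 5. CONCLUSIONS

Under Conditions 1 and 2, ordinary and $v$-fold cross-validation do not protect against excessive degrees. They are consistent when the list of degrees grows but is stopped a little below $\frac12\log n$, and they diverge when it extends a little above. In the second case the minimized criterion gives no sign of trouble.

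The ordering found by Burman for a fixed model is reversed for this selection problem. Uncorrected repeated learning-testing with suitably small learning sets needs no restriction on the degree, and it is asymptotically optimal if $B$ is regularly varying. The corrected version diverges.

The results have limits. The divergence is slow, and we make no claim about any particular sample size. It comes from values of $x$ just outside the range of the data, so it concerns the untruncated polynomial and the error $s_n$, and not the loss at the design points. We do not treat the transition regions of width about $N^{1/3}$, and we do not claim that the exponent $\frac14$ in Corollary 6·3 is exact.

## 6. SOME TECHNICAL RESULTS

Conditions 1 and 2 and the conventions of §§ 2·2 and 2·3 are in force. Call a nonrandom sequence $\Delta$ admissible if $N^{1/3+\epsilon}\le\Delta\le N$ for some $\epsilon>0$ and all large $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $k$.

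**THEOREM 6·1.** *Let $\Delta$ be admissible.*

(a) *For every $A>0$, uniformly in $k\le\frac12N-\Delta$,*
$$s_n(k)=\sigma^2+B(k)+O_p(N^{-A}).$$

(b) *With probability tending to one, for all $k$ with $\frac12N+\Delta\le k<n$,*
$$s_n(k)\ge\exp(c\Delta^{3/2}N^{-1/2}).$$

The next theorem is our main result.

**THEOREM 6·2.** *Let $\Delta\le N^{1/2}$ be admissible and let $K_n\ge\frac12N+\Delta$. Let $\hat k$ minimize one of the following:*

(a) $\mathrm{CV}_{nv}$ *or* $\mathrm{CV}^*_{nv}$, *with any $2\le v\le n$, or a repeated version of either;*

(b) $\mathrm{LT}^*_{nv}$, *with $M=o(N)$;*

(c) $\mathrm{LT}_{nv}$, *with $M\Delta^2\le N$.*

*Then, with probability tending to one,*
$$
\hat k>\tfrac12(N+\Delta),\qquad s_n(\hat k)\ge\exp(c\Delta^{3/2}N^{-1/2}).
$$
*The minimum value of the criterion is nevertheless at most $\sigma^2+o_p(1)$.*

Taking $\Delta=N^{1/2}$ in (a) and (b), and $\Delta=\{N/\max(M,1)\}^{1/2}$ in (c), gives the following.

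**COROLLARY 6·3.** *Let $K_n\ge\frac12N+N^{1/2}$. For the criteria in* (a) *and* (b), *and for $\mathrm{LT}_{nv}$ with $n_0/n$ bounded away from zero,*
$$
\operatorname{pr}\big[s_n(\hat k)\ge\exp\{c(\log n)^{1/4}\}\big]\to1 .
$$
*For $\mathrm{LT}_{nv}$ with $M\le N^{1/3-\epsilon}$, where $\epsilon>0$, we have $s_n(\hat k)\to\infty$ in probability.*

Finally we show that the constant $\frac12$ for $K_n$ and the exponent $\frac13$ for $M$ are sharp.

**THEOREM 6·4.** *Let $A>0$ be arbitrary.*

(a) *If $K_n\le\frac12N-\Delta$ with $\Delta$ admissible, then the criteria of Theorem* 6·2(a) *give*
$$s_n(\hat k)=\sigma^2+B(K_n)+O_p(N^{-A}).$$

(b) *Let $\hat k$ minimize $\mathrm{LT}_{nv}$, where $v$ is fixed, $M$ is admissible, $M=o(N)$ and $\frac12N\le K_n<n_0$. Then*
$$
s_n(\hat k)\le\sigma^2+B(\tfrac12N-M)+O_p(N^{-A}),
$$
*so that $\hat k$ is consistent. Also $\min_{k<n}s_n(k)\ge\sigma^2+B(\frac12N+M)$ with probability tending to one. Hence, if $B$ is regularly varying, then in probability*
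$$
\frac{s_n(\hat k)-\sigma^2}{\min_{k<n}s_n(k)-\sigma^2}\to1 .
$$

## APPENDIX

### *Proofs of theorems*

We take $n$ large throughout. 'With high probability' means with probability tending to one. A quantity is negligible if it is $O(N^{-A})$, or $O_p(N^{-A})$ when random, for every $A$. If $\Delta$ is admissible, so is any fixed fraction of it, and $\exp(-c\Delta^{3/2}N^{-1/2})$ is negligible.

### A·1. *Weighted polynomials*

The two lemmas of this subsection are of a classical type. The first is a weighted Bernstein–Walsh inequality, as in Mhaskar & Saff (1985). The second constructs polynomials with the asymptotic form familiar from Szegő (1975, Ch. 12). We prove the versions that we need.

Write $\tilde f(z)=f(z)e^{-z^2/4}$. Given $\rho>0$, represent $z=x+iy$ as $\rho\cosh t$, where $t=s+i\theta$ and $s\ge0$. The level sets of $s$ are ellipses with foci $\pm\rho$, and
$$\cosh s\le1+\operatorname{dist}(z,[-\rho,\rho])/\rho .$$
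Put
$$
\Psi_k(t)=kt-\tfrac18\rho^2\sinh2t,\qquad I(p)=\int_{-\rho}^{\rho}\tilde p(x)^2dx .
$$
Since $y=\rho\sinh s\sin\theta$,
$$
\operatorname{Re}\Psi_k=ks-\tfrac18\rho^2\sinh2s+\tfrac14\rho^2\sinh2s\,\sin^2\theta
\le(k-\tfrac14\rho^2)s+\tfrac12\rho|y|\cosh s. \tag{A·1}
$$
With $w=e^t$ we also have
$$
\exp(\tfrac14z^2+\Psi_k)=w^k\exp\{\tfrac18\rho^2(1+w^{-2})\}. \tag{A·2}
$$

**LEMMA 1.** *Let $N^{1/2}\le\rho\le L$, $k\le N^{4/3}$ and $p\in\mathcal P_k$. Then, for all complex $z$,*
$$
|\tilde p(z)|^2\le\frac{C\,I(p)\exp(2\operatorname{Re}\Psi_k)}{\rho\{\min(s,1)+N^{-2}\}^2}. \tag{A·3}
$$
*On $[-\rho,\rho]$ we have $|\tilde p|\le CN^2I(p)^{1/2}$ and $|\tilde p'|\le CN^6I(p)^{1/2}$.*

*Proof.* By (A·2), $u(w)=(1-w^{-2})\tilde p(z)^2e^{-2\Psi_k}$ is analytic on $|w|\ge1$, including infinity. On the unit circle $|u|=2|\sin\theta|\,\tilde p(\rho\cos\theta)^2$, which has mean $2I(p)/(\pi\rho)$. Poisson's formula gives
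$$|u(w)|\le 2\coth(\tfrac12s)\,I(p)/(\pi\rho).$$
As $|1-w^{-2}|\ge1-e^{-2s}$, this proves (A·3) for $s\ge N^{-2}$.

Inside the ellipse $s=N^{-2}$ we have $|\operatorname{Re}\Psi_k|\le1$, and the maximum principle for $\tilde p$ gives (A·3) there. That ellipse is at distance at least $N^{-4}$ from $[-\rho,\rho]$, so Cauchy's estimate bounds $\tilde p'$. ∎

**LEMMA 2.** *Let $\rho=L$, let $\Delta$ be admissible and put $\tau=\frac18(\Delta/N)^{1/2}$. For each integer $j\ge\frac12(N+\Delta)$,*
$$
\operatorname{Re}\Psi_j\ge\tfrac14\Delta s\qquad(s\le4\tau). \tag{A·4}
$$
*Moreover there is $q_j\in\mathcal P_j$ such that $\tilde q_j(z)=\{1+e_j(z)\}\cosh\Psi_j(t)$ for $s\le2\tau$, where $e_j(z)$ is negligible uniformly in $j$ and $z$.*

*Proof.* For $s\le\frac12$ we have $\sinh2s\le2s+2s^3$. The equality in (A·1) then gives $\operatorname{Re}\Psi_j\ge\frac12\Delta s-\frac12Ns^3$, which implies (A·4).

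On the ring $3\tau\le s\le4\tau$, the function $\log(1+e^{-2\Psi_j})$ is therefore analytic in $z$ and bounded by $2e^{-\Delta\tau}$. Cauchy's formula writes it as $a_1(z)+a_2(z)$. Here $a_1$ is analytic inside the outer ellipse, while $a_2$ is analytic outside the inner ellipse and vanishes at infinity. Both are real on the real axis. The outer ellipse has length at most $CL$ and is at distance at least $cL\tau^2$ from the region $s\le2\tau$. In that region $|a_1|\le C\tau^{-2}e^{-\Delta\tau}$, which is negligible.

The function $\cosh\Psi_j$ is analytic in $w\ne0$ and invariant under $w\mapsto1/w$, so it is an entire function of $z$. In the ring,
$$
e^{z^2/4}\cosh(\Psi_j)\,e^{-a_1}=\tfrac12\exp(\tfrac14z^2+\Psi_j)\,e^{a_2}.
$$
The left side is analytic inside the outer ellipse. By (A·2), the right side is analytic outside the inner ellipse and is $O(|z|^j)$ at infinity. By Liouville's theorem the two sides define a polynomial $q_j\in\mathcal P_j$, and $1+e_j=e^{-a_1}$. ∎

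In particular, for $x=L\cos\theta$,
$$
\tilde q_j(x)=\{1+e_j(x)\}\cos\psi_j,\qquad\psi_j=j\theta-\tfrac14N\sin2\theta. \tag{A·5}
$$

### A·2. *The sample*

Fix $d=25J+48$. Call a point inner if $|x|\le\frac12L$, and outer otherwise. With high probability,
$$
\begin{gathered}
\max|X_i|\le L,\qquad\|e^{x^2/4}\|_n^2\le N,\qquad\|Y1_{\rm outer}\|_n^2\le n^{-1/10},\\
\|Y^2\|_n\le C,\qquad\|x^lY\|_n\le C\quad(0\le l\le d+1).
\end{gathered} \tag{A·6}
$$
The first bound holds because $n\operatorname{pr}(|X|>L)\to0$. The second and third follow by Markov's inequality from $E(e^{X^2/2};|X|\le L)\le L$ and $E(Y^2;|X|>\frac12L)\le Cn^{-1/8}$. The rest follow from the law of large numbers.

Also, with high probability, for all continuously differentiable $u$ on $[-\frac12L,\frac12L]$,
$$
\Big|\frac{(2\pi)^{1/2}}n\sum u(X_i)e^{X_i^2/2}-\int u\Big|+\Big|\frac{(2\pi)^{1/2}}n\sum u(X_i)Y_ie^{X_i^2/4}-\int u\tilde\mu\Big|\le n^{-1/5}\max(|u|+|u'|), \tag{A·7}
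$$
where the sums and integrals are over inner points. To see this, use the maximal inequality
$$
E\sup_x\Big|n^{-1}\sum V_i1(X_i\le x)-E(V;X\le x)\Big|\le C\{E(V^2)/n\}^{1/2}
$$
for independent copies of a pair $(X,V)$ (van der Vaart & Wellner, 1996, Theorem 2.14.1). At inner points $e^{x^2/2}\le n^{1/4}$. Thus the left side of (A·7) is $O_p(n^{-1/4})$ uniformly over indicators $u$ of half-lines, and integration by parts gives (A·7).

**LEMMA 3.** *Let $0\le H=o(N)$ and $\rho^2=2(N-H)-22\log N$. Cut $[-\rho,\rho]$ into equal cells of length between $\frac12N^{-9}$ and $N^{-9}$. Consider at most $n^2$ sets $U$ of observations, chosen independently of the data, each of size at least $ne^{-H}$. Let $\Delta$ be admissible. With high probability the following hold for all these sets and for the whole sample.*

(a) *Each cell contains between half and twice its expected number of points of $U$.*

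(b) *For all $p$ of degree at most $N^{4/3}$, $\ cI(p)\le\|p1_{[-\rho,\rho]}\|_U^2\le CI(p)$.*

(c) *For all $p$ of degree at most $\frac12N+\Delta$, $\ \|p\|_n^2\le\Lambda(H)\|p\|_U^2$, where*
$$
\Lambda(H)=C(\log N)^2\exp\big[C(\Delta+H)\{(H+\log N)/N\}^{1/2}\big].
$$

*Proof.* Each expected count is at least $cN^2$. Chernoff's bound gives a failure probability of at most $2e^{-cN^2}$ for each cell and each set, which proves (a).

By (a), $\|p1_{[-\rho,\rho]}\|_U^2$ lies between constant multiples of the lower and upper Riemann sums of $\tilde p^2$. By Lemma 1, $\tilde p^2$ varies by at most $CN^{-1}I(p)$ on a cell. Both sums are therefore $\{1+o(1)\}I(p)$, which proves (b).

For (c), the points in $[-\rho,\rho]$ contribute at most $CI(p)$ to $\|p\|_n^2$, by (b). At a point with $\rho<|X_i|=\rho\cosh s_i\le L$ we have $s_i\le C\{(H+\log N)/N\}^{1/2}\le1$. With $k=[\frac12N+\Delta]$, (A·1) gives $\operatorname{Re}\Psi_k\le C(\Delta+H)s_i$. By (A·3), these points contribute at most $CI(p)$ times the exponential factor in $\Lambda(H)$ times
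$$
n^{-1}\sum_{\rho<|X_i|\le L}\frac{e^{X_i^2/2}}{\rho(s_i+N^{-2})^2}.
$$
This has expectation at most $C\int_0^1(s+N^{-2})^{-2}\sinh s\,ds\le C\log N$, so it is at most $(\log N)^2$ with high probability. Finally $I(p)\le C\|p\|_U^2$ by (b). ∎

If $H$ is bounded and $\Delta\le N^{1/2}$, then $\Lambda(H)=N^{o(1)}$.

Let $\mathcal E$ be the event on which (A·6), (A·7) and Lemma 3(b) for the whole sample hold, the last with $H=0$ and $\rho=\lambda=(2N-22\log N)^{1/2}$. It depends only on the data, and $\operatorname{pr}(\mathcal E)\to1$.

### A·3. *The fitted polynomial*

The next lemma is the only place where Condition 2 is used. It shows that the fit is far less concentrated near the origin than $Y$ is. The idea is that least squares cuts off frequencies sharply, and a sharp cut creates long tails unless $G$ nearly vanishes there.

**LEMMA 4.** *Let $\Delta$ be admissible. On $\mathcal E$, $\ \|x^d\hat\mu_k\|_n\ge N$ for all $k$ with $\frac12N+\Delta\le k\le N^{4/3}$.*

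*Proof.* Write $f=\hat\mu_k$, and put
$$\eta=N^{-1/24},\qquad W=N^{1/20},\qquad\xi_k=k/L+\tfrac14L.$$
Let $\xi$ be any point of the interval $\mathcal I=[\xi_k+\frac12\eta,\ \xi_k+\eta]$.

We first construct a polynomial $u$ such that $\tilde u$ is close to $e^{i\xi x}$ near the origin. Put $j=k-d$ and $\theta=\arccos(z/L)$. Since $\psi_{j-1}=\psi_j-\theta$,
$$
e^{i\xi z}=g_1(z)\cos\psi_j+g_2(z)\cos\psi_{j-1},
$$
where
$$
g_1=(1+i\cot\theta)e^{i(\xi z+\psi_j)},\qquad g_2=-i(\sin\theta)^{-1}e^{i(\xi z+\psi_j)}.
$$
For $|z|\le1/\eta$, Taylor expansion gives
$$
\xi z+\psi_j=\tfrac12j\pi+(\xi-\xi_j)z+O(N^{-1/6}|z|^3).
$$
Hence $g_1$ and $g_2$ are analytic and bounded by $C$ on that disc.

Let $\bar g_1$ and $\bar g_2$ be their Taylor polynomials of degree $d-1$. For $|x|\le1/(2\eta)$ the Taylor remainders are at most $C(\eta|x|)^d$. For larger $|x|$, the numbers $|\bar g_1|$, $|\bar g_2|$ and 1 all obey the same bound. By (A·5), the complex polynomial $u=\bar g_1q_j+\bar g_2q_{j-1}$, whose degree is at most $k$, satisfies
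$$
|\tilde u(x)-e^{i\xi x}|\le C\eta^d(1+|x|^d)\qquad(|x|\le L).
$$

Now put $\omega(z)=1-(1-e^{-z^2/W^2})^d$. For real $x$ we have $|1-\omega(x)1_{\rm inner}(x)|\le C(\eta|x|)^d$. The normal equations give $\langle Y-f,u\rangle_n=0$. By the Cauchy–Schwarz inequality and (A·6),
$$
\big|\langle Y-f,\ \omega e^{i\xi x}e^{x^2/4}1_{\rm inner}\rangle_n\big|\le C\eta^dN^{1/2}(1+\|x^df\|_n). \tag{A·8}
$$
From here on take $\rho=\lambda$. Then $I(f)\le C\|f\|_n^2\le C$, so Lemma 1 bounds $\tilde f$ and $\tilde f'$ by $N^C$ at inner points. By (A·7), $(2\pi)^{1/2}$ times the inner product in (A·8) equals
$$
G(\xi)-\int_{-L/2}^{L/2}\tilde f(x)\omega(x)e^{i\xi x}dx+O(\eta^d). \tag{A·9}
$$

We show that the integral in (A·9) is negligible. On the rectangle $|x|\le\frac12L$, $0\le y\le W$, the representation $z=\lambda\cosh t$ gives $|\cos\theta|\le|x|/\lambda$, and so
$$
s\le\sinh s\le(y/\lambda)(1+Cx^2/\lambda^2),\qquad\cosh s\le1+Cy^2/\lambda^2 .
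$$
By (A·1),
$$
\operatorname{Re}\Psi_k\le(k/\lambda+\tfrac14\lambda)y+CN^{-1/6}y|z|^2 .
$$
Moreover $k/\lambda+\frac14\lambda\le\xi_k+CN^{-1/6}\log N\le\xi-\frac14\eta$, and $N^{-1/6}W^3\to0$. On the rectangle we also have $|\omega(z)|\le Ce^{-x^2/W^2}$. It follows from (A·3) that
$$
|\tilde f(z)\omega(z)e^{i\xi z}|\le N^C\exp\{-\tfrac14\eta y-x^2/(2W^2)\}.
$$
Since $\eta W=N^{1/120}$, this is negligible on the top and on the two vertical sides. By Cauchy's theorem the integral is negligible.

Thus $\sup_{\mathcal I}|G|\le C\eta^dN^{1/2}(1+\|x^df\|_n)$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $d$ give, for $l<d$,
$$
\sup_{\mathcal I}|G^{(l)}|\le C\big(\eta^{-l}\sup_{\mathcal I}|G|+\eta^{d-l}\sup|G^{(d)}|\big).
$$
Since $\frac12L\le\xi\le N$ on $\mathcal I$, Condition 2 yields
$$N^{-J}\le C\eta^{d-J}N^{1/2}(1+\|x^df\|_n).$$
As $\eta^{d-J}=N^{-J-2}$, we obtain $1+\|x^df\|_n\ge cN^{3/2}$. ∎

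We next show that such a fit must be very large just outside the sample. With $\tau$ as in Lemma 2, divide $[L\cosh\tau,L\cosh2\tau]$ into $4d$ equal intervals, and let $I_1,\ldots,I_{2d}$ be alternate ones. Their lengths, their mutual distances and their distances from $L$ are all at least $N^{-1}$. They lie in the region $x^2\le2N+\Delta$.

**LEMMA 5.** *Let $\Delta$ be admissible. On $\mathcal E$, for each $k$ with $\frac12N+\Delta\le k\le N^{4/3}$,*
$$|\hat\mu_k(x)|e^{-x^2/4}\ge\exp(\tfrac18\Delta\tau)$$
*throughout at least one of $I_1,\ldots,I_{2d}$.*

*Proof.* Write $f=\hat\mu_k$. If the assertion fails, choose $z_l\in I_l$ with $|\tilde f(z_l)|<\exp(\frac18\Delta\tau)$ for each $l$.

Let $q=q_j$, where $j$ is the least integer not below $\frac12(N+\Delta)$. Lemma 2 gives $\tilde q(z_l)\ge\frac14\exp(\frac14\Delta\tau)$, so the ratios $f(z_l)/q(z_l)$ are negligible. Let $g\in\mathcal P_{2d-1}$ interpolate these ratios. By Lagrange's formula, $g$ is uniformly negligible on $[-L,L]$. By (A·5) and (A·6), $\|q\|_n\le2N^{1/2}$. Hence $\|gq\|_n$ is negligible.

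Put $V(x)=\prod_l(1-x/z_l)$. Then $N^{-C}\le V\le4^d$ on $[-L,L]$, and $V\ge4^{-d}$ at inner points. The polynomial $f-gq\in\mathcal P_k$ vanishes at every $z_l$, so $x^{2d}(f-gq)/V$ belongs to $\mathcal P_k$. The normal equations therefore give
$$
\langle Y-f,\ f-gq\rangle_*=0,\qquad\text{where}\quad\langle f_1,f_2\rangle_*=\langle x^{2d}f_1/V,\ f_2\rangle_n .
$$
Hence $\|f-gq\|_*^2=\langle Y-gq,f-gq\rangle_*$, and so
$$\|f\|_*\le\|Y\|_*+2\|gq\|_*.$$
By (A·6), $\|Y\|_*^2\le C+N^Cn^{-1/10}$, while $\|gq\|_*$ is negligible. Thus $\|x^df\|_n\le2^d\|f\|_*\le C$, which contradicts Lemma 4. ∎

The last lemma deals with the stable degrees.

**LEMMA 6.** *Let $\Delta=N^{1/3+\epsilon}$ with $0<\epsilon<\frac16$, and put $K=[\frac12N-\Delta]$ and $x_0=(2N-\Delta)^{1/2}$. Then*
$$
n^{-1}\max_{|x|\le x_0}\sum_{j\le K}h_j(x)^2,\qquad\sum_{j\le K}E\{h_j(X)^2;|X|>x_0\} \tag{A·10}
$$
*are negligible. If $U$ is chosen independently of the data and $|U|\ge cn$, there is a negligible $\zeta$ such that, for all $p\in\mathcal P_K$,*
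$$
\begin{gathered}
\big|\|p\|_U^2-\|p\|^2\big|\le\zeta\|p\|^2,\\
\big|\|Y-p\|_U^2-\|Y\|_U^2-\|p-\mu\|^2+\|\mu\|^2\big|\le\zeta(1+\|p\|^2).
\end{gathered} \tag{A·11}
$$

*Proof.* Apply Lemma 1 with $k=K$ and $\rho=2K^{1/2}$. For $|x|=\rho\cosh s$,
$$\operatorname{Re}\Psi_K=K(s-\tfrac12\sinh2s)\le-\tfrac23Ks^3 .$$
Hence $h_j(x)^2\le N^Ce^{x^2/2}$ for all real $x$ and $j\le K$. Since $e^{x_0^2/2}=ne^{-\Delta/2}$, the first quantity in (A·10) is negligible. If $|x|>x_0$ then $s\ge c(\Delta/N)^{1/2}$, so the second is at most
$$N^C\int_{c(\Delta/N)^{1/2}}^\infty e^{-Ks^3}\sinh s\,ds,$$
which is also negligible.

Split the averages over $U$ of $h_jh_l$ and $Yh_j$ at $|x|=x_0$. By (A·10), the parts with $|x|\le x_0$ have negligible variances. By (A·10) and the Cauchy–Schwarz inequality, the remaining parts have negligible absolute means. There are $O(N^2)$ such averages, and (A·11) follows on expanding $p$ in the $h_j$. ∎

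### A·4. *Proof of Theorem* 6·1

For (a) it suffices to take $\Delta$ as in Lemma 6. Apply (A·11), for the whole sample, to $\hat\mu_k$ and to the best approximation to $\mu$ in $\mathcal P_k$. This gives
$$
B(k)\le\|\hat\mu_k-\mu\|^2\le B(k)+C\zeta(1+\|\hat\mu_k-\mu\|^2),
$$
and (a) follows.

For (b), first let $k\le N^{4/3}$. Lemma 5 gives $\|\hat\mu_k\|^2\ge cN^{-1}\exp(\frac14\Delta\tau)$, and $\Delta\tau=\frac18\Delta^{3/2}N^{-1/2}$. The bound follows from $\|\hat\mu_k-\mu\|\ge\|\hat\mu_k\|-\|\mu\|$.

For larger $k$, let $P_0,\ldots,P_{n-1}$ be the orthonormal polynomials for $\langle\cdot,\cdot\rangle_n$, and put $b_j=\langle Y,P_j\rangle_n$. Then $\hat\mu_k=\sum_{j\le k}b_jP_j$. The leading coefficient of $P_k$ is at least $1/\|x^k\|_n\ge L^{-k}$, and that of $h_k$ is $(k!)^{-1/2}$. Hence
$$
\|\hat\mu_k\|\ge|b_k|(k!)^{1/2}L^{-k}\ge|b_k|e^k\qquad(k>N^{4/3}).
$$
For each $k$, some $|P_k(X_i)|$ is at least 1. Conditioning on everything except that $Y_i$, Condition 1 gives $\operatorname{pr}(|b_k|\le n^{-3})\le Cn^{-2}$. So, with high probability, $\|\hat\mu_k\|\ge n$ for all $N^{4/3}<k<n$. This suffices because $\Delta\le N$. ∎

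### A·5. *Proof of Theorem* 6·2

*A lower bound for the criteria.* Write $S(p)=\|Y-p\|_{S_\alpha}^2$ and $T(p)=\|Y-p\|_{T_\alpha}^2$, suppressing $\alpha$. Since $\hat\mu_{k\alpha}$ minimizes $S$ and $\hat\mu_k$ minimizes a convex combination of $S$ and $T$, we have $T(\hat\mu_k)\le T(\hat\mu_{k\alpha})$. Rearranging (2·1) gives
$$
Q^*(k)=\sum p_\alpha T(\hat\mu_k)+\sum p_\alpha\frac{|S_\alpha|}n\big[\{T(\hat\mu_{k\alpha})-T(\hat\mu_k)\}+\{S(\hat\mu_k)-S(\hat\mu_{k\alpha})\}\big]. \tag{A·12}
$$
Both expressions in braces are nonnegative, and the correction in (2·1) is nonpositive. Hence
$$
\sum p_\alpha T(\hat\mu_k)\le Q^*(k)\le Q(k). \tag{A·13}
$$
In case (a) the left side is $R(k)$.

*Choice of two degrees.* We work on $\mathcal E$. Put $\beta_l(k)^2=\sum_{|j-k|\le l}b_j^2$. For $k$ in the range considered below and $l\le d+1$, we claim that
$$
\|x^l\hat\mu_k\|_n\le\|x^lY\|_n+2L^l\beta_l(k). \tag{A·14}
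$$
Write $Y=\hat\mu_{k-l-1}+Y'+Y''$ on the sample, where $Y'=\sum_{|j-k|\le l}b_jP_j$ and $Y''$ is orthogonal to $\mathcal P_{k+l}$. Then $x^l\hat\mu_{k-l-1}$ and $x^lY''$ are orthogonal, so
$$\|x^l\hat\mu_{k-l-1}\|_n\le\|x^l(Y-Y')\|_n\le\|x^lY\|_n+L^l\beta_l(k).$$
Also $\|x^l(\hat\mu_k-\hat\mu_{k-l-1})\|_n\le L^l\beta_l(k)$, and (A·14) follows.

Let $k_*=[\frac12N+\frac34\Delta]$. By (A·14) and Lemma 4, applied with $\frac12\Delta$, we have $\beta_d(k_*)\ge L^{-d}$. Put $m=2d+3$ and
$$
D_l=\sum_{|j-k_*|\le lm}b_j^2\qquad\{1\le l\le\Delta/(5m)\}.
$$
These numbers are nondecreasing and lie between $L^{-2d}$ and $C$. So for some consecutive pair,
$$D_{l+1}-D_l\le CD_l\Delta^{-1}\log N .$$
Let $k_1<k_2$ be the centres of the two blocks of $m$ indices which make up this difference, and put
$$
D=R(k_1)-R(k_2),\qquad\delta=D\Delta^{-1}\log N .
$$
These quantities depend on the data but not on the splits. They satisfy
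$$
\tfrac12(N+\Delta)<k_1<k_2\le\tfrac12N+\Delta,\qquad L^{-2d}\le D_l\le D\le C,\qquad\beta_{d+1}(k_1)^2+\beta_{d+1}(k_2)^2\le C\delta .
$$
In particular $\delta\ge N^{-C}$ and $L^{-2d-2}\le\delta$.

For $k=k_1$ or $k_2$, write the residual $r=Y-\hat\mu_k$ as $r'+r''$, its parts on the inner and outer points. By (A·6) and (A·14),
$$
\|r''\|_n^2\le2n^{-1/10}+2(2/L)^{2d+2}\|x^{d+1}\hat\mu_k\|_n^2\le C\delta. \tag{A·15}
$$
Let $P=(P_0,\ldots,P_k)^{\rm T}$, so that $|P(x)|^2=\sup_{p\in\mathcal P_k}p(x)^2/\|p\|_n^2$. Then
$$
|P(X_i)|^2\le n\quad\text{for all }i,\qquad|P(x)|^2+\hat\mu_k(x)^2\le N^Cn^{1/4}\quad\text{for inner }x, \tag{A·16}
$$
the second bound following from Lemmas 1 and 3(b).

We shall show that, with high probability, the criterion is smaller at $k_2$ than at every $k\le k_1$. The $O_p$ bounds below come from Markov's inequality applied to the splits, given the data.

*Case* (a). Take $k=k_2$, and put
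$$
\Gamma_\alpha=n^{-1}\sum_{i\in S_\alpha}P(X_i)P(X_i)^{\rm T},\qquad w_\alpha=n^{-1}\sum_{i\in T_\alpha}r_iP(X_i).
$$
Since $\sum_ir_iP(X_i)=0$, the polynomial $\hat\mu_{k\alpha}-\hat\mu_k$ has coefficient vector $-\Gamma_\alpha^{-1}w_\alpha$. The matrix $\Gamma_\alpha$ and its analogue for $T_\alpha$ sum to the identity. Expanding the squares gives
$$
\mathrm{CV}_{nv}(k)-R(k)=\sum_\alpha w_\alpha^{\rm T}(\Gamma_\alpha^{-1}+\Gamma_\alpha^{-2})w_\alpha .
$$
Every learning set has size at least $n/3$. By Lemma 3(c), all the $\Gamma_\alpha^{-1}$ have norm at most $N^{o(1)}$ with high probability. The variance formula for sampling without replacement gives
$$
E\Big(\sum_\alpha|w_\alpha|^2\ \Big|\ \text{data}\Big)\le n^{-2}\sum_ir_i^2|P(X_i)|^2 .
$$
Therefore, for one partition or for an average over partitions,
$$
Q(k)-R(k)\le N^{o(1)}\,O_p\Big\{n^{-2}\sum_ir_i^2|P(X_i)|^2\Big\}. \tag{A·17}
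$$
By (A·15) and (A·16), the expression in braces is at most $C\delta$. Since $\Delta\ge N^{1/3}$, we have $N^{o(1)}\delta=o(D)$. Thus, with high probability,
$$
Q^*(k_2)\le Q(k_2)\le R(k_2)+o_p(D)<R(k_1).
$$
By (A·13), both criteria are at least $R(k_1)$ at every $k\le k_1$.

*Cases* (b) *and* (c). Let $\Lambda_S=\Lambda(M)$ and $\Lambda_T=N^{o(1)}$ be the constants of Lemma 3(c) for the learning and test sets. Let $k=k_1$ or $k_2$, and let $U=S_\alpha$ or $T_\alpha$. Define
$$
a_U(k)=\sup_{p\in\mathcal P_k}\frac{|\langle r,p\rangle_U|}{\|p\|_U},\qquad w_U=\langle r',P\rangle_U .
$$
Then $a_U(k)\le\|r''\|_U+\Lambda_U^{1/2}|w_U|$.

Given the data, $\|r''\|_U^2$ has mean $\|r''\|_n^2\le C\delta$. The mean of $w_U$ is $\langle r',P\rangle_n=-\langle r'',P\rangle_n$, whose squared length is at most $C\delta$ by Bessel's inequality. By (A·16) and $|U|=n^{1-o(1)}$, the total variance of $w_U$ is at most $n^{-1/2}$. Hence
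$$
\sum p_\alpha a_S(k)^2=O_p(\Lambda_S\delta),\qquad\sum p_\alpha a_T(k)^2=O_p(\Lambda_T\delta). \tag{A·18}
$$
By (A·6) and (A·16), the conditional variance of $\|r'\|_T^2$ is at most $n^{-1/3}$. Together with (A·15), this gives
$$
\sum p_\alpha T(\hat\mu_k)=R(k)+O_p(\delta). \tag{A·19}
$$

The minimum of $T$ over $\mathcal P_{k_1}$ is $T(\hat\mu_{k_1})-a_T(k_1)^2$. By (A·13), (A·18) and (A·19), both criteria are at least $R(k_1)-o_p(D)$, uniformly in $k\le k_1$.

At $k=k_2$, let $g=\hat\mu_{k\alpha}-\hat\mu_k$. This is the projection of $r$ on $\mathcal P_k$ in the learning set, so
$$\|g\|_S^2=a_S^2=S(\hat\mu_k)-S(\hat\mu_{k\alpha}).$$
Also $\|g\|_T^2\le C\|g\|_n^2\le C\Lambda_Sa_S^2$, whence
$$
T(\hat\mu_{k\alpha})-T(\hat\mu_k)\le2a_T\|g\|_T+\|g\|_T^2\le a_T^2+C\Lambda_Sa_S^2 .
$$
Using (A·12), (A·18) and (A·19), we obtain
$$
\begin{aligned}
\mathrm{LT}_{nv}(k_2)&\le R(k_2)+O_p\{(\Lambda_T+\Lambda_S^2)\delta\},\\
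\mathrm{LT}^*_{nv}(k_2)&\le R(k_2)+O_p\{(\Lambda_T+e^{-M}\Lambda_S^2)\delta\}.
\end{aligned}
$$
In case (c) we have $M\le\Delta$, and the exponent in $\Lambda_S$ is at most $C(\log N)^{1/2}$. Thus $\Lambda_S^2=N^{o(1)}$. In case (b) the exponent is at most $C(M+\log N)^{1/2}+o(M)$, so $e^{-M}\Lambda_S^2\le N^{o(1)}$. In either case the relevant criterion at $k_2$ is at most $R(k_2)+o_p(D)=R(k_1)-D+o_p(D)$.

In all three cases, therefore, $\hat k>k_1$ with high probability. Theorem 6·1(b), applied with $\frac12\Delta$, gives the bound on $s_n(\hat k)$. The minimum of the criterion is at most $R(k_2)+o_p(1)$. For each fixed $k$, eventually $R(k_2)\le R(k)$, and $R(k)\to\sigma^2+B(k)$ in probability. Letting $k\to\infty$ proves the last assertion. ∎

### A·6. *Proof of Theorem* 6·4

For (a), we may again take $\Delta$ as in Lemma 6. The derivation of (A·17) applies to $k=K_n$.

By (A·10) and the first line of (A·11), $n^{-1}|P(x)|^2$ is uniformly negligible for $|x|\le x_0$. The average of $r_i^21(|X_i|>x_0)$ is also negligible. This follows from (A·6), (A·10) and the inequality $\hat\mu_k(x)^2\le\|\hat\mu_k\|^2\sum_{j\le k}h_j(x)^2$, since $\|\hat\mu_k\|=O_p(1)$. Thus $Q(K_n)-R(K_n)$ is negligible.

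By (A·13), $R(\hat k)\le Q(K_n)$ for either criterion, so $R(\hat k)-R(K_n)$ is negligible. By (A·11), so is $s_n(\hat k)-s_n(K_n)$. Theorem 6·1(a) completes the proof of (a).

For (b), we first exclude the degrees $k\ge\frac12N-\frac14M$. Put $N_0=\log n_0=N-M$, so that these are the degrees $k\ge\frac12N_0+\frac14M$. Apply Lemma 5 to a learning set, with $N_0$ in place of $N$ and $\Delta=\frac14M$. Its intervals $I_l$ lie in the region $x^2\le2N-M$. By Lemma 3(a) for the test set, with high probability
$$
|T_\alpha|^{-1}\sum_{i\in T_\alpha}e^{X_i^2/2}1(X_i\in I_l)\ge cN^{-9}\qquad(l=1,\ldots,2d).
$$
For the degrees in question that do not exceed $N_0^{4/3}$, it follows that
$$\|\hat\mu_{k\alpha}\|_{T_\alpha}^2\ge cN^{-9}\exp(cM^{3/2}N^{-1/2})\to\infty .$$

For $k>N_0^{4/3}$, let $z$ be the smallest test covariate in $I_1$. We have $\hat\mu_{k\alpha}(z)=n_0^{-1}\sum_{i\in S_\alpha}\kappa_iY_i$, where the $\kappa_i$ depend only on the covariates and
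$$
n_0^{-1}\sum\kappa_i^2=\sup_{p\in\mathcal P_k}p(z)^2/\|p\|_{S_\alpha}^2\ge\cosh^2(k\tau).
$$
The inequality comes from the Chebyshev polynomial of the interval $|x|\le(2N_0)^{1/2}$. Since $M$ is admissible, $k\tau\ge cN^{1+\epsilon/2}$, and so some $|\kappa_i|$ exceeds $n^5$. By Condition 1, the conditional probability that $|\hat\mu_{k\alpha}(z)|\le n$ is then at most $Cn^{-3}$. With high probability, therefore, $\|\hat\mu_{k\alpha}\|_{T_\alpha}^2\ge n$ for all $N_0^{4/3}<k<n_0$.

As $\|Y\|_{T_\alpha}=O_p(1)$ and $v$ is fixed, $\mathrm{LT}_{nv}(k)\to\infty$ in probability, uniformly over $k\ge\frac12N-\frac14M$.

For the smaller degrees, apply (A·11) to each test set, and put $Z=\sum p_\alpha\|Y\|_{T_\alpha}^2-\|\mu\|^2$. Up to a uniformly negligible error,
$$\mathrm{LT}_{nv}(k)\ge Z+B(k)\qquad(k<\tfrac12N-\tfrac14M).$$
Let $k_0=[\frac12N-M]=[\frac12N_0-\frac12M]$. Theorem 6·1(a) for the learning sets, together with (A·11), gives $\mathrm{LT}_{nv}(k_0)\le Z+B(k_0)$ up to a negligible error.

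Hence $\hat k<\frac12N-\frac14M$ with high probability, and $B(\hat k)\le B(k_0)$ up to a negligible error. Theorem 6·1(a) for the whole sample gives the upper bound on $s_n(\hat k)$.

Finally, $s_n(k)\ge\sigma^2+B(\frac12N+M)$ for every $k\le\frac12N+M$, and Theorem 6·1(b) deals with all larger $k$. If $B$ is regularly varying, then $B(\frac12N-M)/B(\frac12N+M)\to1$ and $B(\frac12N+M)\ge N^{-C}$. The ratio in the theorem therefore tends to one. ∎
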